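\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}

\title{A Short Proof of the Weighted Difference Error Bounds for Slow-Discounting Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value iteration (VI) is slow for Markov Decision Processes (MDPs) whose discount factor $\alpha$ is near $1$. Chow and Qin proved that, under an ergodicity assumption, a weighted difference of consecutive iterates approaches the optimal value function at the faster rate $(\alpha\beta)^k$, where $\beta<1$ does not depend on $\alpha$. In this paper, we derive their whole theorem from the one-line inequality that proves the convergence of VI itself. The argument needs no gain or bias estimates, no bounds on future iterates, and no linearization of the Bellman operator. It also lowers the constant in the pointwise bound from $2$ to $\alpha$, and it carries over to $Q$-functions. A three-state example shows that the new constant is optimal.
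\end{abstract}

\section{Introduction}
When decisions are frequent and the horizon is long, the discount factor $\alpha$ of an MDP is close to $1$, and the error of VI may decay as slowly as $\alpha^k$. Chow and Qin \cite{CQ} proposed subtracting $\alpha$ times one iterate from the next and dividing by $1-\alpha$. Their main result \cite[Theorem III.1]{CQ} bounds the error of this estimate by a multiple of $(\alpha\beta)^k$. Their proof first obtains a multi-step contraction in the span seminorm by comparing expected rewards under two policy sequences. It then passes to pointwise errors through auxiliary sequences of gain and bias estimates.

This paper replaces both stages by one fact: a Bellman operator with discount factor $\gamma$ turns an error with values in $[m,M]$ into an error with values in $[\gamma m,\gamma M]$. We make three contributions.
\begin{itemize}
\item We prove all three bounds of the theorem from this fact. For the pointwise bound, the new error and $\alpha$ times the old error both lie in $[\alpha m,\alpha M]$, so they differ by at most $\alpha(M-m)$. The decay of $M-m$ is the same fact applied to an operator with a smaller discount factor.
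\item We obtain the constant $\alpha$ in place of $2$, and show that it cannot be lowered.
\item We recover the $Q$-function bound of \cite{CQ}, also with a better constant, from a single identity.
\end{itemize}

\subsection{Related Literature}
Both of our tools are classical. The fact above is the monotonicity and discounting argument of Blackwell \cite{Blackwell}. Lowering a discount factor by removing a common mass from one column of the transition matrices is the device of Ross \cite{Ross} and the column reduction of Porteus \cite{Porteus75}; for Markov chains it goes back to Doeblin. We apply it to a power of the Bellman operator. The span contraction that results is also well known, see White \cite{White}, Federgruen, Schweitzer and Tijms \cite{FST}, and \cite[Section 6.6]{Puterman}. Related asymptotic rates are studied in \cite{MW,Bray}. What we add is the reduction of the entire theorem to Blackwell's inequality, together with the optimal constant.

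Besides the proof in \cite{CQ}, we know of two routes to the theorem that can be assembled from the literature. They compare with ours as follows.
\begin{itemize}
\item One can combine span contraction with the bounds of MacQueen \cite{MacQueen} and Porteus \cite{Porteus71}, which locate the optimal value function in terms of the latest increment of VI. Those bounds amount to applying Blackwell's inequality to every later increment and summing a series. The increment must then be estimated by the errors, which gives the constant $\alpha(1+\alpha\beta)$. We apply the inequality once, to the error itself, and both steps disappear.
\item One can write the error as a product of transition matrices of auxiliary randomized policies applied to the initial error, and then estimate the product. This is the method of Mustafin, Olshevsky and Paschalidis \cite{MOP}. Lee \cite{Lee1,Lee2} combines it with the joint spectral radius to analyze $Q$-value iteration and a rank-one correction of it. Our proof of the theorem needs no such representation. We borrow it only for the extension in Remark~\ref{rem:policy}.
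\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:setup} fixes the notation and the ergodicity assumption. Section~\ref{sec:main} states the error bounds, and Section~\ref{sec:Q} transfers them to $Q$-functions. Section~\ref{sec:ex} gives the extremal example, and Section~\ref{sec:conc} concludes. The appendix contains the proof of the main theorem, which invokes none of the results cited above.

\section{Problem Setup}\label{sec:setup}
Let $(\St,\Ac,R,P,\alpha)$ be an MDP with finite state space $\St$, finite action space $\Ac$ and discount factor $\alpha\in(0,1)$. Action $a$ moves the state from $x$ to $y$ with probability $P_a(x,y)$ and earns $R_a(x,y)$. Put $r_a(x)=\sum_y P_a(x,y)R_a(x,y)$.

We regard functions on $\St$ as column vectors, order them pointwise, and identify scalars with constant functions. The span seminorm is $\|V\|_d=\max V-\min V$. It is unchanged when a constant is added to $V$. The Bellman operator is
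\[
T[V](x)=\max_{a\in\Ac}\{r_a(x)+\alpha(P_aV)(x)\},
\]
and the optimal value function $V^\star$ is its fixed point.

A decision rule $\mu:\St\to\Ac$ has reward vector $r_\mu(x)=r_{\mu(x)}(x)$, transition matrix $P_\mu(x,y)=P_{\mu(x)}(x,y)$ and operator $T_\mu[V]=r_\mu+\alpha P_\mu V$. For a $D$-step policy $\pi=(\mu_0,\dots,\mu_{D-1})$, the composition $T_{\mu_0}\cdots T_{\mu_{D-1}}$ is an affine map $V\mapsto r_\pi+\alpha^DP_\pi V$, where $P_\pi=P_{\mu_0}\cdots P_{\mu_{D-1}}$. As usual,
\begin{equation}\label{eq:multi}
T^D[V](x)=\max_\pi\{r_\pi(x)+\alpha^D(P_\pi V)(x)\}.
\end{equation}
Indeed, each $T_\mu$ is monotone and bounded above by $T$, and equality is reached by choosing maximizing rules $\mu_{D-1},\dots,\mu_0$ in turn.

\begin{assumption}\label{ass}
There are $\rho\in(0,1)$, an integer $D\ge1$ and a state $y_0$ such that $P_\pi(x,y_0)\ge\rho$ for all $D$-step policies $\pi$ and all $x\in\St$.
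\end{assumption}

This is Assumption II.1 of \cite{CQ}, with $D=D_\rho$ and with the quantifiers in the order in which the proof there uses them. Remark~\ref{rem:policy} discusses letting $y_0$ vary.

\section{The Weighted Difference and Its Error Bounds}\label{sec:main}
A constant error in VI is multiplied by exactly $\alpha$ at each step, however fast the MDP mixes. The scheme of \cite{CQ} cancels such an error.
\begin{quote}
{\bf $\mathcal{WDVF}$ Approximation Scheme} --- Run VI from any $V_0:\St\to\mathbb R$, and for $k\ge0$ output
\[
V_{k+1}=\frac{T^{k+1}[V_0]-\alpha T^k[V_0]}{1-\alpha}.
\]
\end{quote}
We keep the constants of \cite{CQ}. Fix a state $z$, let $h^\star=V^\star-V^\star(z)$ and $\beta=(1-\rho)^{1/D}$, and set
\begin{equation}\label{eq:CD}
C_D=\max_{0\le\ell<D}\frac{\|T^\ell[V_0]-T^\ell[h^\star]\|_d}{(\alpha\beta)^\ell}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $k\ge0$,
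\begin{align}
\|V_{k+1}-V^\star\|_d&\le\alpha(1+\beta)\,C_D\frac{(\alpha\beta)^k}{1-\alpha},\label{eq:span}\\
\|V_{k+1}-V^\star\|_\infty&\le\alpha\,C_D\frac{(\alpha\beta)^k}{1-\alpha}.\label{eq:sup}
\end{align}
Moreover, for $k\ge1$ and $c=T^{k-1}[V_0]-T^k[V_0]$,
\begin{equation}\label{eq:step}
\frac{\alpha(c-\|c\|_\infty)}{1-\alpha}\le V_{k+1}-V_k\le\frac{\alpha(c+\|c\|_\infty)}{1-\alpha}.
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in the appendix.
\end{proof}

\begin{remark}
Bounds \eqref{eq:span} and \eqref{eq:step} are exactly those of \cite[Theorem III.1]{CQ}. The remaining bound of that theorem is \eqref{eq:sup} with the larger coefficient $2C_D$ in place of $\alpha C_D$.
\end{remark}

\begin{remark}\label{rem:policy}
The theorem still holds if $y_0$ may depend on $\pi$, as we show at the end of the appendix. If $y_0$ may depend on $x$, no bound of order $(\alpha\beta)^k$ is possible. For two states that swap deterministically, with zero rewards and $V_0=(1,0)$, one has $\|V_{k+1}-V^\star\|_\infty=\alpha^{k+1}/(1-\alpha)$.
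\end{remark}

\section{Extension to Q-Value Iteration}\label{sec:Q}
The optimal $Q$-function is $Q^\star(\cdot,a)=r_a+\alpha P_aV^\star$, and the corresponding Bellman operator is
\[
F[Q](\cdot,a)=r_a+\alpha P_a\max_{b\in\Ac}Q(\cdot,b).
\]
Chow and Qin apply the same weighted difference to its iterates.
\begin{quote}
{\bf $\mathcal{WDQVF}$ Approximation Scheme} --- Start from $Q_0(x,a)=V_0(x)$, and for $k\ge2$ output
\[
Q_k=\frac{F^k[Q_0]-\alpha F^{k-1}[Q_0]}{1-\alpha}.
\]
\end{quote}
The next result is \cite[Theorem V.1]{CQ} with $\alpha^2$ in place of $2\alpha$.

\begin{theorem}
Under Assumption~\ref{ass}, for every $k\ge2$,
\[
\|Q_k-Q^\star\|_\infty\le\alpha^2C_D\frac{(\alpha\beta)^{k-2}}{1-\alpha}.
\]
\end{theorem}
\begin{proof}
By induction, $F^j[Q_0](\cdot,a)=r_a+\alpha P_aT^{j-1}[V_0]$ for $j\ge1$. Hence
\[
Q_k(\cdot,a)-Q^\star(\cdot,a)=\alpha P_a(V_{k-1}-V^\star).
\]
Since $P_a$ is stochastic, \eqref{eq:sup} gives the claim.
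\end{proof}

\section{An Extremal Example}\label{sec:ex}
Fix any $\alpha$, $\rho$ and $D$, and let $\beta=(1-\rho)^{1/D}$. Take $\St=\{0,1,2\}$, one action and zero rewards, so that $V^\star=h^\star=0$. State $0$ is absorbing. Each of the states $1$ and $2$ moves to the other with probability $\beta$, and to $0$ otherwise. Since $1-\beta^D=\rho$, Assumption~\ref{ass} holds with $y_0=0$.

Let $V_0=(0,1,0)$. For even $k$ we have $T^k[V_0]=(\alpha\beta)^k(0,1,0)$ and
\[
V_{k+1}-V^\star=\frac{\alpha(\alpha\beta)^k}{1-\alpha}\,(0,-1,\beta).
\]
For odd $k$ the last two coordinates are exchanged in both formulas. Thus $C_D=1$, and \eqref{eq:span} and \eqref{eq:sup} are equalities for every $k$.

\section{Conclusions and Future Work}\label{sec:conc}
The error bounds for the weighted difference follow from Blackwell's inequality for two operators, with discount factors $\alpha$ and $(\alpha\beta)^D$. The resulting bounds \eqref{eq:span} and \eqref{eq:sup} are attained for all values of the parameters. Our argument uses ergodicity under every policy. It would be useful to have an equally short proof, with sharp constants, when only the optimal policy is ergodic, as in \cite{MW,Bray,MOP}.

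\begin{thebibliography}{99}
\bibitem{CQ} Y.-L. Chow and J. Qin. Weighted difference approximation of value functions for slow-discounting Markov decision processes. arXiv:1412.4908, 2014.
\bibitem{Blackwell} D. Blackwell. Discounted dynamic programming. \emph{Ann. Math. Statist.}, 36(1):226--235, 1965.
\bibitem{Ross} S. M. Ross. Non-discounted denumerable Markovian decision models. \emph{Ann. Math. Statist.}, 39(2):412--423, 1968.
\bibitem{Porteus75} E. L. Porteus. Bounds and transformations for discounted finite Markov decision chains. \emph{Oper. Res.}, 23(4):761--784, 1975.
\bibitem{White} D. J. White. Dynamic programming, Markov chains, and the method of successive approximations. \emph{J. Math. Anal. Appl.}, 6(3):373--376, 1963.
\bibitem{FST} A. Federgruen, P. J. Schweitzer, and H. C. Tijms. Contraction mappings underlying undiscounted Markov decision problems. \emph{J. Math. Anal. Appl.}, 65(3):711--730, 1978.
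\bibitem{Puterman} M. L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 2005.
\bibitem{MW} T. E. Morton and W. E. Wecker. Discounting, ergodicity and convergence for Markov decision processes. \emph{Management Sci.}, 23(8):890--900, 1977.
\bibitem{Bray} R. L. Bray. Strong convergence and dynamic economic models. \emph{Quantitative Economics}, 10:43--65, 2019.
\bibitem{MacQueen} J. MacQueen. A modified dynamic programming method for Markovian decision problems. \emph{J. Math. Anal. Appl.}, 14(1):38--43, 1966.
\bibitem{Porteus71} E. L. Porteus. Some bounds for discounted sequential decision processes. \emph{Management Sci.}, 18(1):7--11, 1971.
\bibitem{MOP} A. Mustafin, A. Olshevsky, and I. Ch. Paschalidis. On value iteration convergence in connected MDPs. arXiv:2406.09592, 2024.
\bibitem{Lee1} D. Lee. Beyond the Bellman fixed point: Geometry and fast policy identification in value iteration. arXiv:2604.17457, 2026.
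\bibitem{Lee2} D. Lee. Switching-geometry analysis of deflated Q-value iteration. arXiv:2605.10811, 2026.
\end{thebibliography}

\section*{Appendix}
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
Call an operator $G$ \emph{$\gamma$-discounting} if it is monotone and $G[V+t]=G[V]+\gamma t$ for all constants $t$. Applying such a $G$ to $V+\min(U-V)\le U\le V+\max(U-V)$ gives Blackwell's inequality,
\begin{equation}\label{eq:B}
\gamma\min(U-V)\le G[U]-G[V]\le\gamma\max(U-V).
\end{equation}
The operator $T$ is $\alpha$-discounting. The operator
\[
H[V]=T^D[V]-\alpha^D\rho\,V(y_0)
\]
is $(\alpha\beta)^D$-discounting. Indeed, by \eqref{eq:multi} it is a maximum of affine maps with coefficients $\alpha^D(P_\pi(x,y)-\rho\mathbf 1_{\{y=y_0\}})$. These are nonnegative by Assumption~\ref{ass}, and their sum over $y$ is $\alpha^D(1-\rho)=(\alpha\beta)^D$.

Let $e_k=T^k[V_0]-V^\star$. Up to an additive constant, $e_{k+D}$ equals $H[T^k[V_0]]-H[V^\star]$, so \eqref{eq:B} gives
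\begin{equation}\label{eq:block}
\|e_{k+D}\|_d\le(\alpha\beta)^D\|e_k\|_d.
\end{equation}
Since $T^\ell[h^\star]=V^\star-\alpha^\ell V^\star(z)$, the numerator in \eqref{eq:CD} is $\|e_\ell\|_d$. Thus
\begin{equation}\label{eq:decay}
\|e_k\|_d\le C_D(\alpha\beta)^k
\end{equation}
holds for $k<D$ by definition, and for all $k$ by \eqref{eq:block}.

Now write
\[
(1-\alpha)(V_{k+1}-V^\star)=e_{k+1}-\alpha e_k.
\]
The triangle inequality and \eqref{eq:decay} give \eqref{eq:span}. By \eqref{eq:B} for $T$, each $e_{k+1}(x)$ lies in $[\alpha\min e_k,\alpha\max e_k]$, and so does $\alpha e_k(x)$. They therefore differ by at most $\alpha\|e_k\|_d$, and \eqref{eq:decay} gives \eqref{eq:sup}. Finally,
\[
(1-\alpha)(V_{k+1}-V_k)-\alpha c=T^{k+1}[V_0]-T^k[V_0].
\]
By \eqref{eq:B} for $T$, the right side is at most $\alpha\|c\|_\infty$ in absolute value, which is \eqref{eq:step}.\hfill$\square$

\medskip
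\noindent{\bf Proof of the extension in Remark~\ref{rem:policy}.}
Suppose that $y_0=y_0(\pi)$. Only \eqref{eq:block} needs a new argument, for which we use the linearization of \cite{MOP,Lee1}. As a difference of two maxima over $a$, the number $e_{k+1}(x)$ lies between the least and the greatest of the numbers $\alpha(P_ae_k)(x)$. So $e_{k+1}$ lies in a box whose vertices have the form $\alpha P_\mu e_k$, and it is a convex combination of them. Iterating, $e_{k+D}$ is a convex combination of the vectors $\alpha^DP_\pi e_k$. For each $\pi$ the map $V\mapsto P_\pi V-\rho V(y_0(\pi))$ is $(1-\rho)$-discounting, so \eqref{eq:B} gives $\|P_\pi e_k\|_d\le(1-\rho)\|e_k\|_d$. The triangle inequality now yields \eqref{eq:block}.\hfill$\square$

\end{document}
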